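\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\one}{{\mathbf 1}}

\title{\textbf{Manipulation-Free Price Impact\\ in Foreign Exchange Triplets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the absence of price manipulation in a triplet of currency pairs, and in any connected network of pairs, when trades move the log-rates through a smooth full-rank matrix that depends arbitrarily on the quoted rates. There is no spread, and manipulation must be absent for every horizon and every continuous martingale model of the unaffected rates. We give necessary and sufficient conditions for matrix-exponential decay, for smooth scalar decay with long memory, and for permanent impact (with adverse impact and solvent strategies). In the first two cases, the market must respond like an automated market maker whose depth is concave in the rates. Exponential decay adds a sign condition on resilience. Long memory adds convexity of the maker's reserves in the log-rates and complete positivity of the kernel. If one of these conditions fails, a round trip earns a riskless profit in some martingale model. For a triplet of order books, linear permanent impact in the three pairs admits manipulation for all positive impact coefficients, whereas concave depths with power-law decay never do.
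\end{abstract}

\section{Introduction}

Foreign exchange (FX) markets list more pairs than there are independent prices. If $X$ and $Y$ are the dollar rates of two currencies and $Z$ is their cross rate, arbitrageurs maintain the identity $Z=X/Y$. An order that moves one pair must therefore move another.

\citet{CJJ} study a broker who liquidates an illiquid cross by trading all three pairs, and who distrusts her model for the rates. Her orders affect only her own execution prices, so they never disturb the identity. In equity models orders also have a lasting effect on prices, and the theory of \citet{HS} and \citet{Gatheral} identifies the effects that a trader cannot turn into a profitable round trip. This question comes before any optimization, and the equity answer does not carry over to currencies. Additive impacts of constant size break the identity $Z=X/Y$. Moreover, each purchase of one currency is a sale of another, in a ratio given by the rate itself. Impact must therefore depend on the rates, so liquidity moves both with the market and with the broker's own trades.

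In this paper we determine how orders may move the rates. Impact is linear in the speed of trading and acts on the log-rates through a matrix. We assume that this matrix is smooth and has full rank, and leave its dependence on the rates free. We call a model manipulation-free if no round trip has positive expected profit, whatever the horizon and whatever the continuous martingale that drives the unaffected rates.

When impact decays smoothly to zero, two conditions are necessary. First, the market as a whole must respond to fast trades like a single automated market maker with a concave portfolio value $V$. Second, the depth matrix of that maker must be a concave function of the rates. What else is needed depends on the decay. For exponential decay with a resilience matrix, the model is manipulation-free exactly when, in addition, the product of depth and resilience has no positive entry off the diagonal (Theorem \ref{thm:exp}). For a smooth, nonnegative and non-integrable scalar kernel, it is manipulation-free exactly when, in addition, each reserve of the maker is convex in the log-rates and the kernel is completely positive (Theorem \ref{thm:long}). In both cases a model that fails the test admits a sure profit in some scenario. For adverse permanent impact and solvent strategies, the criterion is that the impact matrix be the inverse of a Hessian and a convex function of the rates (Theorem \ref{thm:perm}).

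Much of this structure first appears with three currencies. For a single pair with positive impact, the function $V$ always exists, the sign condition always holds, and concave depth implies convex reserves. For a triplet, the conditions exclude the specifications that one would try first. Under smooth decay to zero, no constant full-rank matrix can map base-currency volumes to log-returns. Three order books with the linear permanent impact of \citet{AC}, linked by triangular arbitrage, can always be manipulated, although the two dollar books alone cannot. The conditions also leave a large supply of models: any network of books with concave depths and a common power-law decay is manipulation-free.

The necessity statements concern robustness across models and zero or small trading costs. Their proofs use rates that are constant or that respond to one binary announcement, and some of the trades are large. We do not claim that each violation is profitable under a given volatility or a given spread. The sufficiency statements hold in every scenario, including driftless geometric Brownian motions.

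To our knowledge, these are the first necessary and sufficient conditions for cross-impact that depends on the prices. For price-independent impact, \citet{AKS} and \citet{ANT} relate the absence of manipulation to positive definiteness of the kernel, and \citet{SL} derive symmetry. \citet{FSU}, \citet{AKU} and \citet{YU} allow liquidity to vary exogenously. Multiplicative transient impact is studied by \citet{BBF}, and price-dependent permanent impact in one asset by \citet{BLZ}. The closest precedent for our potential is the gradient condition that \citet{Bilarev} obtains from fast round trips in several assets. Nonlinear functions of a decaying displacement appear in \citet{AS} and \citet{ABDNT}. For such models \citet{Lee} classifies kernels by complete positivity, and also has results for matrix kernels. The role of complete positivity is thus not new; here it is forced, under long memory, by each individual impact matrix. We borrow the description of a market maker by its portfolio value from \citet{AEC}, storage functions from \citet{Willems}, and a convexity argument for Volterra operators from \citet{CN} and \citet{Zacher}.

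Section \ref{sec:model} sets up the model. Section \ref{sec:depth} derives the conditions on depth, and Section \ref{sec:decay} gives the three characterizations. Section \ref{sec:triplet} applies them to order books and to the triplet, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Model Setup}\label{sec:model}

There are $n\ge2$ currencies, and accounts are kept in currency 1. A pair $k=(i,j)$ has base currency $i$ and quote currency $j$. The listed pairs form a connected graph with at most one pair between two currencies. By \emph{the triplet} we mean $n=3$ with the pairs $x=(2,1)$, $y=(3,1)$, $z=(2,3)$, as in \citet{CJJ}.

Products, quotients, logarithms and exponentials of vectors are taken componentwise, and a dot denotes the inner product. We write $\one_i$ for the unit vectors of $\RR^n$, $\one$ for their sum, $b_k=\one_i-\one_j$ for $k=(i,j)$, and $\HH=\{w\in\RR^n:\one\cdot w=0\}$. Convolution on $[0,\infty)$ is denoted by $*$.

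\subsection{Mid-exchange rate dynamics}

A \emph{scenario} consists of a horizon $T$, a filtered probability space, and a continuous martingale $F$ with values in $(0,\infty)^n$, where $F^1\equiv1$ and $F_0$ is deterministic. Here $F^i$ is the value of currency $i$ when the broker does not trade. Her trades create a displacement $D_t\in\HH$, and we set
\[
S_t=F_t\,e^{D_t}\,.
\]
The mid-exchange rate of the pair $(i,j)$ is $S^i_t/S^j_t$. In the triplet, $X=S^2/S^1$, $Y=S^3/S^1$ and $Z=S^2/S^3$, so $Z=X/Y$ at all times.

\subsection{Speed of trading and inventory}

The broker buys the base currency of the pair $k=(i,j)$ at speed $\nu^k_t$ and pays in the quote currency at the mid-exchange rate. A negative speed is a sale. We track her inventory $Q_t\in\RR^n$ by currency. It starts from a deterministic $Q_0$ and satisfies
\begin{equation}\label{eq:Q}
dQ_t=\frac{N(S_t)\,\nu_t}{S_t}\,dt\,,\qquad N(S)\,\nu=\sum_{k=(i,j)}S^i\,\nu^k\,b_k\,.
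\end{equation}
The vector $N(S)\nu$ lists the net value that flows into each currency. Since the graph is connected, $N(S)$ maps onto $\HH$.

\subsection{Impact on the mid-exchange rates}

An \emph{impact model} is a pair $(A,G)$, and the displacement is
\begin{equation}\label{eq:D}
D_t=\int_0^tG(t-s)\,v_s\,ds\,,\qquad v_s=A(S_s)\,\nu_s\,.
\end{equation}
Throughout, the impact matrix $A(S)$ is smooth in $S$, depends only on the ratios $S^i/S^j$, and maps onto $\HH$. The last assumption says that trading can move the rates in every direction. The kernel $G$ is locally integrable and takes values in the linear maps of $\HH$. It is \emph{scalar} if its values are multiples of the identity. It is \emph{regular} if it is $C^2$ on $[0,\infty)$, $G(0)=I$, and $G(t)\to0$ as $t\to\infty$.

A \emph{strategy} is a predictable process $\nu$ together with a continuous adapted solution $D$ of \eqref{eq:D}. We require that $\nu$ be bounded on each $[0,\tau_m]$, for some increasing stopping times with $\PP(\tau_m=T)\to1$.

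\subsection{Broker's marked-to-market wealth}

Let $W_t=Q_t\cdot F_t$. Because $\one\cdot N(S)\nu=0$, integration by parts gives
\begin{equation}\label{eq:W}
W_t=W_0+\int_0^tQ_s\cdot dF_s-C_t\,,\qquad C_t=\int_0^t\big(\one-e^{-D_s}\big)\cdot N(S_s)\,\nu_s\,ds\,.
\end{equation}
We call $C$ the cost. A strategy is \emph{admissible} if the negative parts $W_\tau^-$, over all stopping times $\tau\le T$, are uniformly integrable. It is a \emph{round trip} if $Q_0=0$ and $Q_T^i=0$ for $i\ge2$, and then its profit is $Q^1_T=W_T$.

The model is \emph{manipulation-free} if $\EE[Q_T^1]\le0$ for every admissible round trip in every scenario. A \emph{sure arbitrage} is an admissible round trip, in some scenario, whose profit almost surely exceeds a positive constant.

\section{Depth of the market}\label{sec:depth}

Consider the following conditions on the impact matrix.
\begin{itemize}
\item[(V)] There is a smooth concave function $V$ on $(0,\infty)^n$, homogeneous of degree one, such that
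\[
N(S)=L(S)\,A(S)\,,\qquad\text{where}\qquad L_{ij}(S)=-S^i\,S^j\,\partial_{ij}V(S)\,.
\]
\item[(C)] For each $w\in\RR^n$, the function $S\mapsto w\cdot L(S)\,w$ is concave.
\end{itemize}
We call $L$ the depth matrix, since it converts a move in the log-rates into the value that must be traded to produce it. It is symmetric and $L\one=0$. It is positive definite on $\HH$, because $V$ is concave and $N$ maps onto $\HH$.

Under (V), a trade that is too fast for $F$ or the decay to matter satisfies $dQ=-d\,\nabla V(S)$. The broker then deals as if with one automated market maker, who holds the reserves $\nabla V(S)$ and whose portfolio is worth $V(S)$.

\begin{proposition}\label{prop:nec}
If $G$ is regular and there is no sure arbitrage, then \textup{(V)} and \textup{(C)} hold.
\end{proposition}

The proof is in Appendix \ref{app:nec}. The main tool in the rest of the paper is the function
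\begin{equation}\label{eq:Gamma}
\Gamma(F,D)=F\cdot\nabla V(F\,e^D)-V(F)\,,
\end{equation}
which is the cost of creating the displacement $D$ at once. It is homogeneous of degree one in $F$, and it does not change when a multiple of $\one$ is added to $D$.

\begin{lemma}\label{lem:Gamma}
Assume \textup{(V)}. Then $\Gamma\ge0$, $\Gamma(F,0)=0$, and
\begin{equation}\label{eq:cost}
\nabla_D\Gamma(F,D)=L(Fe^D)\big(\one-e^{-D}\big)\,,\qquad C_t=\int_0^t\nabla_D\Gamma(F_s,D_s)\cdot v_s\,ds\,.
\end{equation}
Moreover, \textup{(C)} holds if and only if $\Gamma(\cdot,D)$ is concave for every $D$.
\end{lemma}

\begin{proof}
With $S=Fe^D$ we have $\partial\Gamma/\partial D^j=\sum_iF^iS^j\partial_{ij}V(S)=-\sum_ie^{-D^i}L_{ij}(S)$. Together with $L\one=0$ and $N\nu=Lv$, this gives \eqref{eq:cost}. By Euler's identity,
\begin{equation}\label{eq:breg}
\Gamma(F,D)=V(S)+\nabla V(S)\cdot(F-S)-V(F)\,,
\end{equation}
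which is nonnegative and vanishes at $D=0$. Put $\mu=e^D-\one$ and $w_s=\mu/(\one+s\mu)$. Taylor's formula on the segment from $F$ to $S$ gives
\[
\Gamma(F,D)=\int_0^1s\;w_s\cdot L\big(F(\one+s\mu)\big)\,w_s\,ds\,.
\]
Hence (C) implies concavity in $F$. The converse follows from $\varepsilon^{-2}\,\Gamma(F,\varepsilon w)\to\frac12\,w\cdot L(F)w$.
\end{proof}

\begin{lemma}\label{lem:loc}
Assume \textup{(V)}. Suppose that
\begin{equation}\label{eq:pos}
\EE\int_0^T\nabla_D\Gamma\big(F_t,(G*v)_t\big)\cdot v_t\,dt\ge0
\end{equation}
for every scenario with $\log F$ bounded and every bounded predictable $v$ with values in $\HH$. Then $\EE[W_T]\le W_0$ for every admissible strategy in every scenario.
\end{lemma}

\begin{proof}
Reduce $\tau_m$ so that $\nu$, $D$ and $\log F$ are bounded on $[0,\tau_m]$. Apply \eqref{eq:pos} to the stopped martingale and to $v\,1_{[0,\tau_m]}$. This gives $\EE[C_{\tau_m}]\ge0$, so $\EE[W_{\tau_m}]\le W_0$ by \eqref{eq:W}. Admissibility allows us to conclude by Fatou's lemma.
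\end{proof}

\section{Decay of impact and absence of manipulation}\label{sec:decay}

\subsection{Exponential decay}

Let $B$ be a linear map of $\HH$ whose eigenvalues have positive real parts. We regard it as an $n\times n$ matrix by setting $B\one=0$. It allows the rates to recover at different speeds and to pull on one another.

\begin{theorem}\label{thm:exp}
Let $G(t)=e^{-Bt}$. The following are equivalent.
\begin{enumerate}
\item[(i)] The model is manipulation-free.
\item[(ii)] There is no sure arbitrage.
\item[(iii)] Conditions \textup{(V)} and \textup{(C)} hold, and
\begin{equation}\tag{M}
\big(L(S)\,B\big)_{ij}\le0\qquad\text{for all $S$ and all $i\ne j$}\,.
\end{equation}
\end{enumerate}
In that case $\EE[W_T]\le W_0$ for every admissible strategy.
\end{theorem}

The proof is in Appendix \ref{app:exp}. The rows and columns of $LB$ sum to zero, so (M) says that $-LB$ generates a Markov chain on the set of currencies. A quadratic approximation of the cost would only ask that the symmetric part of $LB$ be positive semidefinite. Section \ref{sec:res} compares the two requirements.

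\subsection{Long memory}

A scalar kernel $G\ge0$ is \emph{completely positive} if
\begin{equation}\label{eq:cp}
K_0\,G+K*G=1
\end{equation}
for a constant $K_0\ge0$ and a nonnegative, nonincreasing, locally integrable function $K$. We use two facts from \citet{CN}; see also \citet[Section 4]{Pruss}. First, every nonzero, locally integrable, completely monotone kernel is completely positive. Examples are $(1+t)^{-\gamma}$ for $\gamma>0$ and $t^{-\gamma}$ for $0<\gamma<1$. Second, if $G$ is completely positive and $\lambda>0$, then the solution of
\begin{equation}\label{eq:h}
h_\lambda+\lambda\,G*h_\lambda=\lambda\,G
\end{equation}
satisfies $h_\lambda\ge0$ and $\int_0^\infty h_\lambda\le1$.

The additional condition on the market concerns the reserves.
\begin{itemize}
\item[(R)] For each $i$, the function $r_i(\xi)=\partial_iV(e^\xi)$ is convex on $\RR^n$.
\end{itemize}
Since $\Gamma(F,D)=\sum_iF^i\,r_i(\log F+D)-V(F)$ and the positive weights $F^i$ are arbitrary, (R) holds if and only if $\Gamma(F,\cdot)$ is convex for every $F$. Thus (C) and (R) together say that $\Gamma$ is concave in the variable that the market moves and convex in the variable that the broker moves.

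\begin{proposition}\label{prop:suff}
Assume \textup{(V)}, \textup{(C)} and \textup{(R)}, and let $G$ be scalar and completely positive, not necessarily regular. Then $\EE[W_T]\le W_0$ for every admissible strategy in every scenario.
\end{proposition}

\begin{proof}
We verify \eqref{eq:pos}. Let $D=G*v$. By \eqref{eq:h}, $h_\lambda*v=\lambda\,(D-h_\lambda*D)$. Convexity in $D$, followed by Jensen's inequality and $\Gamma(F,0)=0$, gives
\begin{align*}
\nabla_D\Gamma(F_t,D_t)\cdot(D-h_\lambda*D)_t&\ge\Gamma(F_t,D_t)-\Gamma\big(F_t,(h_\lambda*D)_t\big)\\
&\ge\Gamma(F_t,D_t)-\int_0^th_\lambda(t-s)\,\Gamma(F_t,D_s)\,ds\,.
\end{align*}
Let $g(t)=\EE[\Gamma(F_t,D_t)]\ge0$. For $s\le t$, concavity in $F$ and the martingale property give $\EE[\Gamma(F_t,D_s)]\le g(s)$. Hence
\begin{equation}\label{eq:yos}
\EE\int_0^T\nabla_D\Gamma(F_t,D_t)\cdot(h_\lambda*v)_t\,dt\ge\lambda\int_0^T(g-h_\lambda*g)\,dt\ge0\,.
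\end{equation}
By \eqref{eq:cp}, the Laplace transform $\widehat G$ is finite and positive on $(0,\infty)$. Therefore $\widehat h_\lambda=\lambda\widehat G/(1+\lambda\widehat G)\to1$ as $\lambda\to\infty$, and $h_\lambda(t)\,dt$ converges weakly to the unit mass at zero. It follows that $h_\lambda*v\to v$ in $L^1(0,T)$ on every path, with a uniform bound. Passing to the limit in \eqref{eq:yos} gives \eqref{eq:pos}.
\end{proof}

We say that a regular scalar kernel has \emph{long memory} if $G\ge0$ and $\int_0^\infty G=\infty$. The kernels $(1+t)^{-\gamma}$ with $0<\gamma\le1$ are examples. For long memory, all the hypotheses of Proposition \ref{prop:suff} are necessary.

\begin{theorem}\label{thm:long}
Let $G$ be a regular scalar kernel with long memory. The following are equivalent.
\begin{enumerate}
\item[(i)] The model is manipulation-free.
\item[(ii)] There is no sure arbitrage.
\item[(iii)] Conditions \textup{(V)}, \textup{(C)} and \textup{(R)} hold, and $G$ is completely positive.
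\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:long}.

\begin{remark}
The conditions in Theorems \ref{thm:exp} and \ref{thm:long} treat all currencies alike, so the verdict does not depend on the accounting currency. Nor does it depend on ambiguity aversion. The broker of \citet{CJJ} values a profit at the infimum, over equivalent measures $\QQ$, of its $\QQ$-mean plus a positive multiple of the relative entropy of $\QQ$. That value is at most the $\PP$-mean, and it is positive for a sure arbitrage. Finally, temporary impact only lowers profits, so it preserves sufficiency. The arbitrages that we construct have bounded speeds and prices, so they survive temporary impact that is small enough.
\end{remark}

\subsection{Permanent impact}

Now let $G\equiv I$. We assume that impact is \emph{adverse}, meaning that $A(S)\nu\cdot N(S)\nu>0$ whenever $N(S)\nu\ne0$. Then $\ker A\subset\ker N$, and the kernels coincide because the ranks are equal. Let $P=(S^2,\dots,S^n)/S^1$, which takes values in $\OO=(0,\infty)^{n-1}$, and let $q=(Q^2,\dots,Q^n)$. The dynamics become
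\begin{equation}\label{eq:perm}
dP^i_t=P^i_t\,\frac{dF^i_t}{F^i_t}+\big(\Lambda(P_t)\,dq_t\big)^i\quad(i\ge2)\,,\qquad dQ^1_t=-P_t\cdot dq_t\,,
\end{equation}
for a smooth matrix $\Lambda$ whose symmetric part is positive definite.

When rates do not recover, a position may be impossible to close. We therefore replace admissibility by a condition on liquidation. A strategy is \emph{solvent} if there is a constant $m$ such that, almost surely and for all $t$, some trade with $F$ frozen at $F_t$ would close the position $q_t$ and leave at least $-m$ in currency 1.

\begin{theorem}\label{thm:perm}
Let impact be permanent and adverse. Then $\EE[Q^1_T]\le0$ for every solvent round trip in every scenario if and only if
\begin{enumerate}
\item[(a)] $\Lambda^{-1}=\nabla^2u$ for a smooth function $u$ on $\OO$, and
\item[(b)] $P\mapsto w\cdot\Lambda(P)\,w$ is convex for each $w\in\RR^{n-1}$.
\end{enumerate}
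\end{theorem}

The proof is in Appendix \ref{app:perm}. If (V) holds, then (a) holds with $u(P)=-V(1,P)$. For a constant matrix the criterion reduces to symmetry, as in \citet{HS}.

\section{Consequences for the triplet}\label{sec:triplet}

\subsection{Constant impact coefficients}

The simplest specification regresses log-returns on signed volumes with constant coefficients.

\begin{proposition}
Consider the triplet with a regular kernel.
\begin{enumerate}
\item[(i)] If $A$ is constant, there is a sure arbitrage.
\item[(ii)] Suppose that volumes are measured in currency 1, so that $A(S)\nu=A_0\,(X\nu^x,Y\nu^y,X\nu^z)^\intercal$ with $A_0$ constant. If there is no sure arbitrage, then trades in $y$ have no immediate impact on $X$, and trades in $x$ have none on $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Without a sure arbitrage, (V) holds, so $\ker A(S)=\ker N(S)$. This kernel is spanned by $(1,-Z,-1)$, which varies with $S$. This proves (i).

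In case (ii), $N=LA$ gives $L(S)=S^1L^0$ with $L^0$ constant. Then $\partial_{22}V=-S^1L^0_{22}/(S^2)^2$ does not depend on $S^3$, so $\partial_{23}V=-S^1L^0_{23}/(S^2S^3)$ does not depend on $S^2$. Hence $L^0_{23}=0$. For $i=2,3$, row $i$ of $N\nu=Lv$ now reads $(N\nu)^i=S^1L^0_{ii}\,(v^i-v^1)$, which is the claim.
\end{proof}

\subsection{Order books linked by triangular arbitrage}

Suppose that each pair $k=(i,j)$ has its own book, with a smooth positive depth $c_k(S^i,S^j)$ that is homogeneous of degree one. A flow of value $f_k$ through the book moves its log-rate at the speed $b_k\cdot v=f_k/c_k$. The flow $f_k$ includes the trades of arbitrageurs, who keep the rates consistent and hold no inventory. Therefore $\sum_kf_k\,b_k=N\nu$, which means that
\begin{equation}\label{eq:net}
N=L\,A\,,\qquad L=\sum_kc_k\,b_k\,b_k^\intercal\,.
\end{equation}
These are Kirchhoff's laws with depths as conductances, and they determine $A$. We call this model a \emph{network of books}.

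\begin{proposition}\label{prop:net}
Every network of books satisfies \textup{(V)}. If every $c_k$ is concave, it is manipulation-free for every scalar completely positive kernel. If some $c_k$ is not concave, it has a sure arbitrage for every regular kernel.
\end{proposition}

\begin{proof}
Let $U_k''(s)=-c_k(s,1)/s^2$ and $V=\sum_{k=(i,j)}S^j\,U_k(S^i/S^j)$. Differentiation gives (V). If all depths are concave, (C) follows from \eqref{eq:net}. Conversely, the only term of $L_{ii}$ that depends on $S^j$ is the depth of the pair that joins $i$ and $j$. Thus (C) makes each depth concave in one argument, and so concave by homogeneity.

The pair $k$ contributes $U_k'(s)$ to $r_i$ and $U_k(s)-s\,U_k'(s)$ to $r_j$, where $s=e^{\xi^i-\xi^j}$. Their derivatives with respect to $\log s$ are $-c_k(s,1)/s$ and $c_k(s,1)$. Both are nondecreasing when $c_k(\cdot,1)$ is positive and concave on $(0,\infty)$, so (R) holds. Now apply Propositions \ref{prop:nec} and \ref{prop:suff}.
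\end{proof}

The depth $c_k=\kappa_k\,(S^i)^{\alpha}(S^j)^{1-\alpha}$ is concave exactly when $0\le\alpha\le1$. The value $\alpha=1$ fixes depth in the base currency, $\alpha=0$ fixes it in the quote currency, and $\alpha=\frac12$ is a constant-product pool. Linear impact, where each unit of the base currency moves the rate by a constant $\lambda_k$, corresponds to $\alpha=2$ and $\kappa_k=1/\lambda_k$. In the triplet it fails even when impact is permanent.

\begin{proposition}
In the triplet of books with linear permanent impact and any $\lambda_x,\lambda_y,\lambda_z>0$, there is a scenario in which a solvent round trip has positive expected profit. If the pair $z$ is not listed, there is none.
\end{proposition}

\begin{proof}
Impact is adverse by \eqref{eq:net}, and $u=X^2/(2\lambda_x)+Y^2/(2\lambda_y)+X^2/(2\lambda_zY)$. Hence
\[
\nabla^2u=\begin{pmatrix}1/\lambda_x&0\\0&1/\lambda_y\end{pmatrix}+\frac1{\lambda_zY}\begin{pmatrix}1&-Z\\-Z&Z^2\end{pmatrix}.
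\]
The upper left entry of its inverse is $\lambda_x-\lambda_x^2/(\lambda_x+\lambda_yZ^2+\lambda_zY)$. This is strictly concave along each ray on which $Z$ is constant, so (b) of Theorem \ref{thm:perm} fails. Without the pair $z$, the matrix $\Lambda$ is constant and diagonal.
\end{proof}

\subsection{Sensitivity to the form of decay}\label{sec:res}

In \citet{CJJ}, the relative impact on a pair is proportional to the volume in its base currency. The corresponding depths are $c_x=\kappa_xS^2$, $c_y=\kappa_yS^3$, $c_z=\kappa_zS^2$.

\begin{proposition}
In this triplet of books, let the displacements of $\log X$ and $\log Y$ decay exponentially at the rates $\beta_x,\beta_y>0$. The model is manipulation-free if and only if
\[
\frac{\kappa_z}{\kappa_x+\kappa_z}\le\frac{\beta_x}{\beta_y}\le1\,.
\]
\end{proposition}

\begin{proof}
Conditions (V) and (C) hold, and
\[
LB=c_x\beta_x\,b_xb_x^\intercal+c_y\beta_y\,b_yb_y^\intercal+c_z\,b_z(\beta_xb_x-\beta_yb_y)^\intercal\,.
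\]
The only off-diagonal entries that can be positive are $(LB)_{21}=c_z\beta_y-(c_x+c_z)\beta_x$ and $(LB)_{31}=c_z\beta_x-(c_y+c_z)\beta_y$. The ratio $c_x/c_z$ is constant and $c_y/c_z$ takes every positive value, so Theorem \ref{thm:exp} gives the result.
\end{proof}

The simulations of \citet{CJJ} make the pair $x$ twice as deep as the cross. The permitted range of $\beta_x/\beta_y$ is then $[1/3,1]$. Positive semidefiniteness of the symmetric part of $L(S)B$ for all $S$ amounts to $12\,\beta_x\beta_y\ge(\beta_x+\beta_y)^2$, and would permit roughly $[0.10,9.90]$.

\begin{remark}
With three currencies, a market can be manipulation-free under exponential decay and fail under every long-memory kernel. Let $A$ be given by (V) with
\[
V=V_0\,\big(1+\varepsilon\cos\log(S^1/S^2)\big)\,,\qquad V_0=(S^1S^2S^3)^{1/3}\,.
\]
For $w,w'\in\HH$ and $i\ne j$, consider $-L_{ij}$, $w\cdot Lw$, and minus the second derivative of $w\cdot Lw$ in the direction $Sw'$. At $\varepsilon=0$ these equal $V_0/9$, $V_0|w|^2/3$ and $V_0|w|^2|w'|^2/9$. The perturbation changes them by a uniform factor $1+O(\varepsilon)$. For small $\varepsilon\ne0$, therefore, (V), (C) and (M) hold for every scalar $B>0$. However, $r_3$ is periodic and not constant in the direction $(1,-1,0)$, so (R) fails.
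\end{remark}

\section{Conclusions}\label{sec:conc}

We characterized the rate-dependent impact models \eqref{eq:D} that are free of manipulation in every continuous martingale scenario. The characterizations cover exponential decay, regular scalar decay with long memory, and adverse permanent impact with solvent strategies. In each case the impact matrix must come from a single potential, and its dependence on the rates must satisfy a curvature condition. In a triplet these conditions rule out constant coefficients in base-currency units and linear permanent impact in all three books. They allow books with concave depths and a common completely positive kernel. In such a model the expected proceeds of liquidation never exceed the marked-to-market value of the position, so lasting impact can be added to the broker's problem without rewarding her for moving the rates.

\appendix

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}

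Let $A^+(S)$ be the Moore--Penrose inverse of $A(S)$. It is smooth, and $AA^+$ is the identity on $\HH$. A \emph{schedule} is a bounded predictable pair $(v,\zeta)$, with $v$ in $\HH$, which the broker executes by trading at the speed
\[
\nu=A^+(S)\,v+\big(I-A^+(S)A(S)\big)\,\zeta\,.
\]
Its displacement is $G*v$. We take $\zeta=0$ unless we say otherwise. The next lemma, which we also use in Appendices \ref{app:exp} and \ref{app:long}, turns a marked-to-market gain into a round trip.

\begin{lemma}\label{lem:close}
Let $G$ be regular. Suppose that in a scenario on $[0,t_1]$ with $\log F$ bounded, some schedule and some initial inventory $Q_0$ give $W_{t_1}-W_0\ge\eta>0$ almost surely. Then there is a sure arbitrage, with bounded speeds and prices.
\end{lemma}

\begin{proof}
We first show that slow trades are almost free. Suppose that $F$ is frozen in a given compact subset of $(0,\infty)^n$, and that from now on earlier trades contribute at most $\delta<\frac12$ to $|D|$. Let $\Delta$ lie in a given bounded subset of $\RR^{n-1}$. As $N(S)$ maps onto $\HH$, there is a smooth $\bar\nu(S,\Delta)$ such that the speed $\bar\nu/T'$ changes $(Q^2,\dots,Q^n)$ at the rate $\Delta/T'$. Use this speed for a period of length $T'$. Equation \eqref{eq:D} then has a locally Lipschitz nonlinearity, and so a unique maximal solution. While $|D|\le1$,
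\[
|D|\le\delta+\frac{\text{const}}{T'}\int_0^{T'}|G(s)|\,ds\,.
\]
This is below $2\delta$ for large $T'$, because $G\to0$. So the solution exists for the whole period, and by \eqref{eq:W} the cost is $O(\delta)$.

Now extend the scenario by long periods of constant $F$ at both ends. Starting from zero, the broker slowly acquires $Q_0^2,\dots,Q_0^n$. She waits until these trades contribute at most $\delta$ to $|D|$ at all later times, and then runs the schedule. Her displacement differs from the original one by at most $\delta$, so her change in inventory differs by $O(\delta)$. The same is true of her gain
\[
Q_0\cdot(F_{t_1}-F_0)+(Q_{t_1}-Q_0)\cdot F_{t_1}\,,
\]
which does not depend on $Q^1_0$. She waits again, and slowly closes her positions in the currencies $2,\dots,n$. All bounds are deterministic, so all the periods can be chosen deterministic. Her profit is at least $\eta-O(\delta)$.
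\end{proof}

Let $\gamma:[0,1]\to\HH$ be piecewise $C^1$ with $\gamma(0)=0$. To \emph{trace $\gamma$ fast} is to use $v_t=\gamma'(t/\varepsilon)/\varepsilon$ on $[0,\varepsilon]$. Since $G(t)=I+O(t)$, this gives $D_t=\gamma(t/\varepsilon)+O(\varepsilon)$. For constant $F$, the change in inventory converges, as $\varepsilon\to0$, to the line integral
\[
\int_\gamma\frac{N(S)A^+(S)\,d\gamma}{S}\,,\qquad S=Fe^\gamma\,.
\]
The integral changes sign when the path is reversed, and the integrand depends only on the ratios of the entries of $S$. Assume now that there is no sure arbitrage.

\medskip\noindent\textbf{Step 1: a fast trade that restores the rates restores the inventory.} Fix $\bar S$, and consider two kinds of fast trade that start and end at these rates. The first traces a closed loop. The second uses $v=0$ and $\zeta=\bar\zeta/\varepsilon$ for a time $\varepsilon$, where $\bar\zeta\in\ker A(\bar S)$. Let $\Delta\in\RR^n$ be the limiting change in inventory. For the second kind, $\Delta=N(\bar S)\bar\zeta/\bar S$. In both cases $\Delta$ does not depend on $F$, and reversing the trade changes its sign.

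Suppose that $\Delta\ne0$. After a reversal if necessary, there is a constant $F$ with $F^1=1$ and $F\cdot\Delta>0$. Choose $d\in\HH$ so that $Fe^d$ is proportional to $\bar S$. The broker moves $D$ fast from $0$ to $d$, makes the trade, and returns along the same segment. Her gain tends to $F\cdot\Delta$, and Lemma \ref{lem:close} gives a contradiction. Hence $\Delta=0$.

\medskip\noindent\textbf{Step 2: the potential.} Trades of the second kind show that $\ker A\subset\ker N$. So $N=LA$, where $L=NA^+$ on $\HH$ and $L\one=0$. Consider the $\RR^n$-valued one-form $(L(S)\,d\log S)/S$ on $(0,\infty)^n$. It is invariant under scaling and vanishes along rays. By Step 1, its integral over every closed loop is zero. It therefore equals $-dr$ for a smooth map $r$ that is constant along rays. Since $L$ maps into $\HH$, we have $S\cdot dr=0$. Put $V=S\cdot r$. Then $V$ is homogeneous of degree one, $\nabla V=r$, and $L_{ij}=-S^iS^j\partial_{ij}V$.

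The identities \eqref{eq:cost} and \eqref{eq:breg} do not use concavity of $V$. By \eqref{eq:cost}, the cost of moving $D$ fast from $0$ to $d$ tends to $\Gamma(F,d)$. Lemma \ref{lem:close} and homogeneity give $\Gamma\ge0$, so $V$ is concave by \eqref{eq:breg}. This proves (V).

\medskip\noindent\textbf{Step 3: concavity of depth.} Suppose that (C) fails. By Lemma \ref{lem:Gamma} and homogeneity, some $\Gamma(\cdot,d)$ is not concave on the slice $F^1=1$. So there are points $F_\pm=F_0\pm f$ in this slice with
\[
\eta=\tfrac12\,\Gamma(F_+,d)+\tfrac12\,\Gamma(F_-,d)-\Gamma(F_0,d)>0\,.
\]
Let $F$ equal $F_0$ on $[0,\varepsilon]$, move along the segment to $F_+$ or $F_-$ during $[\varepsilon,2\varepsilon]$, and then stay constant. For example, take $F_t=F_0+f\,\EE[\sigma\,|\,\mathcal F_t]$, where $\sigma$ is the sign of a Brownian increment over $[\varepsilon,2\varepsilon]$ and $\mathcal F$ is the Brownian filtration.

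The broker moves $D$ fast to $d$, does not trade during $[\varepsilon,2\varepsilon]$, and moves $D$ fast back to $0$. By \eqref{eq:W} and \eqref{eq:cost}, her gain in the two outcomes tends to
\[
-\Gamma(F_0,d)\pm\bar Q\cdot f+\Gamma(F_\pm,d)\,,
\]
where $\bar Q$ is the limit of $Q_\varepsilon$. As $f\neq0$, we can choose $Q_0$ so that $\bar Q\cdot f=\frac12\Gamma(F_-,d)-\frac12\Gamma(F_+,d)$. Both limits then equal $\eta$, and Lemma \ref{lem:close} gives a contradiction. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Let $M$ be a square matrix whose rows and columns sum to zero. We claim that
\begin{equation}\label{eq:H}
w\cdot M\log w\ge0\ \text{ for all }w\in(0,\infty)^n\qquad\Longleftrightarrow\qquad M_{ij}\le0\ \text{ for all }i\ne j\,.
\end{equation}
The implication from right to left is the usual entropy inequality for Markov chains:
\[
w\cdot M\log w=\sum_{i\ne j}(-M_{ij})\,w^i\log\frac{w^i}{w^j}\ge\sum_{i\ne j}(-M_{ij})\,(w^i-w^j)=0\,.
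\]
Conversely, suppose that $M_{ij}>0$ for some $i\ne j$. Fix $s>0$ with $sM_{ij}>M_{jj}$. Set $w^i=1+s$, set all entries other than $w^i,w^j$ equal to $1$, and let $w^j\to0$. The coefficient of $\log w^j$ in $w\cdot M\log w$ tends to $sM_{ij}-M_{jj}>0$, and the other terms stay bounded. So the expression tends to $-\infty$, which proves \eqref{eq:H}.

With $S=Fe^D$ and $w=e^{-D}$, equation \eqref{eq:cost} gives
\begin{equation}\label{eq:diss}
\nabla_D\Gamma(F,D)\cdot BD=w\cdot L(S)B\log w\,.
\end{equation}

Assume (iii), and let $\log F$ and $v$ be bounded. Then $D=G*v$ satisfies $v=D'+BD$. By \eqref{eq:H} and \eqref{eq:diss}, and then by It\^o's formula and concavity in $F$,
\[
\EE\int_0^T\nabla_D\Gamma(F_t,D_t)\cdot v_t\,dt\ge\EE\int_0^T\nabla_D\Gamma(F_t,D_t)\cdot D'_t\,dt\ge\EE[\Gamma(F_T,D_T)]\ge0\,.
\]
Lemma \ref{lem:loc} gives (i) and the last assertion of the theorem. Clearly (i) implies (ii).

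Assume (ii). Proposition \ref{prop:nec} gives (V) and (C). If (M) fails at $\bar S$, then $w\cdot L(\bar S)B\log w<0$ for some $w$. Scaling $w$ does not change the sign, so we may assume that $d=-\log w\in\HH$. Take $F$ constant and proportional to $\bar Se^{-d}$. Using $v=D'+BD$, the broker moves $D$ linearly to $d$ on $[0,1]$ and holds it there. By \eqref{eq:diss}, her cost tends to $-\infty$ with the horizon. Lemma \ref{lem:close} then contradicts (ii). \qed

\section{Proof of Theorem \ref{thm:long}}\label{app:long}

By Proposition \ref{prop:suff}, it remains to show that (ii) implies (iii). Assume (ii). Then (V) and (C) hold by Proposition \ref{prop:nec}. By Lemma \ref{lem:close}, every deterministic schedule has nonnegative cost when $F$ is constant.

Let $K$ solve the linear Volterra equation $K+G'+G'*K=0$. It is $C^1$ because $G$ is $C^2$, and integration gives
\begin{equation}\label{eq:K}
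G+K*G=1\,.
\end{equation}
Any Lipschitz path $D$ in $\HH$ with $D_0=0$ is therefore the displacement of the schedule
\begin{equation}\label{eq:inv}
v=D'+K*D'=D'+\ell D\,,\qquad\text{where}\qquad\ell D=K(0)\,D+K'*D\,.
\end{equation}

\medskip\noindent\textbf{Step 1: marginal costs grow steeply in one of two directions.} Let $c(s)=L_{22}(1,s,1,\dots,1)$. This function is positive and concave on $(0,\infty)$. So $c(s)$ is nondecreasing and $c(s)/s$ is nonincreasing. For $F=(1,a,1,\dots,1)$, equation \eqref{eq:cost} gives
\[
p(\delta):=\frac{d}{d\delta}\,\Gamma(F,\delta\,\one_2)=(1-e^{-\delta})\,c(ae^\delta)\,.
\]
For a sign $\sigma=\pm1$ and $s\ge0$, put $\pi(s)=\sigma\,p(\sigma s)$. Explicitly,
\[
\pi(s)=(1-e^{-s})\,c(ae^s)\quad(\sigma=1)\,,\qquad\pi(s)=a\,(1-e^{-s})\,\frac{c(ae^{-s})}{ae^{-s}}\quad(\sigma=-1)\,.
\]
In both cases $\pi$ is nondecreasing, and positive for $s>0$. Fix $\theta\in(0,1)$, let $m>0$, and put $R=e^{(1-\theta)m}$. Then
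\[
\frac{\pi(m)}{\pi(\theta m)}\ge\frac{c(R)}{c(1)}\quad\text{if }(\sigma,a)=(1,e^{-\theta m})\,,\qquad
\frac{\pi(m)}{\pi(\theta m)}\ge\frac{R\,c(1)}{c(R)}\quad\text{if }(\sigma,a)=(-1,e^{m})\,.
\]
The product of the two bounds is $R$. Hence a suitable choice of $(\sigma,a,m)$ makes $\pi(m)/\pi(\theta m)$ as large as we wish.

\medskip\noindent\textbf{Step 2: a bound on the decrease of $K$.} Let $g\ge0$ be smooth on $[0,t_1]$ and vanish at both ends. Take $D=\sigma m\,g\,(\one_2-\one/n)$. The term $D'$ in \eqref{eq:inv} contributes an exact derivative to the cost, so
\begin{equation}\label{eq:test}
0\le\frac{C_{t_1}}m=\int_0^{t_1}\pi\big(m\,g(t)\big)\,(\ell g)(t)\,dt\,.
\end{equation}
For a fixed bump rescaled to $[0,\varepsilon]$ we have $\ell g=K(0)\,g+O(\varepsilon)$, so $K(0)\ge0$. We claim that
\begin{equation}\label{eq:var}
\int_0^\infty(K')^-\,ds\le K(0)\,.
\end{equation}
Suppose not. Then there are $\theta\in(0,1)$, $t_0>0$ and a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,t_0)$, such that
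\[
K(0)+\theta\int_0^{t_0}K'(s)\,\chi(s)\,ds=-2\eta<0\,.
\]
Let $g(t)=\theta\,\chi(t_0-t)$ on $[0,t_0]$. On $J=[t_0,t_0+\varepsilon]$, let $g$ be a smooth bump with values in $[0,1]$ that equals $1$ on the middle third. As $K'$ is continuous, we can fix $\varepsilon$ so small that $\ell g\le-\eta$ on $J$. With $t_1=t_0+\varepsilon$, the integral in \eqref{eq:test} is at most
\[
\pi(\theta m)\int_0^{t_0}|\ell g|\,dt-\tfrac13\,\eta\,\varepsilon\,\pi(m)\,.
\]
The function $g$ does not depend on $(\sigma,a,m)$, so Step 1 makes this negative. The contradiction proves \eqref{eq:var}.

\medskip\noindent\textbf{Step 3: complete positivity.} By \eqref{eq:var},
\[
K(t)\ge\int_0^t(K')^+\,ds\ge0\,.
\]
If $K\ge\eta>0$ on some interval $[t_0,\infty)$, then \eqref{eq:K} and $G\ge0$ give $\eta\int_0^{t-t_0}G\le1$ for all $t\ge t_0$. Long memory excludes this. Hence $(K')^+\equiv0$, and $K$ decreases to zero. By \eqref{eq:K}, $G$ is completely positive. Also $K\not\equiv0$, because $G\to0$.

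\medskip\noindent\textbf{Step 4: convexity of the reserves.} Let $\rho=-K'\ge0$, so that $\int_0^\infty\rho=K(0)>0$. With $D=0$ at negative times, \eqref{eq:inv} reads
\[
v_t=D'_t+\int_0^\infty\rho(s)\,(D_t-D_{t-s})\,ds\,.
\]
Suppose that (R) fails. Then there are a constant $F$ with $F^1=1$ and vectors $d,w\in\HH$ such that $\phi(s)=\Gamma(F,d+sw)$ has $\phi''<0$ on an interval $[-\varepsilon,\varepsilon]$. Take $D_t=d+\varepsilon\,w\sin t$ for $t\ge1$, and interpolate linearly on $[0,1]$. As $t\to\infty$, the rate at which cost accrues is
\[
\varepsilon\,\phi'(\varepsilon\sin t)\,\big(\alpha_1\sin t+\alpha_2\cos t\big)+o(1)\,,
\]
where $\alpha_1=\int_0^\infty\rho(s)(1-\cos s)\,ds>0$ and $\alpha_2=1+\int_0^\infty\rho(s)\sin s\,ds$. Over one period, the cosine term integrates to zero. The sine term has a negative integral, because $\phi'$ is strictly decreasing. Thus $C_t\to-\infty$, which is a contradiction. \qed

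\section{Proof of Theorem \ref{thm:perm}}\label{app:perm}

\noindent\textbf{Necessity of (a).} Suppose that no solvent round trip has positive expected profit, and take $F$ constant. By \eqref{eq:perm}, each piecewise $C^1$ curve in $\OO$ is produced by the trade $dq=\Lambda^{-1}dP$, and it can start anywhere because $F$ is arbitrary. Such a trade is solvent, since the broker can retrace it. Reversing a round trip changes the sign of its profit, so all these round trips have zero profit.

Every such round trip also restores $P$. Suppose that one leads from $\bar P$ to $\bar P+w$ with $w\ne0$. Precede it by a purchase of $\varepsilon w$ that ends at the rates $\bar P$, and follow it by a sale of $\varepsilon w$. The result is a round trip with profit $\varepsilon|w|^2+O(\varepsilon^2)$, which is impossible.

Applied to small rectangles in $q$, this shows that the local flows of the columns of $\Lambda$ commute. The dual one-forms, which are the entries of $\Lambda^{-1}dP$, are therefore closed. As $\OO$ is convex, $\Lambda^{-1}dP=dg$ for a smooth map $g$. Every closed curve in $\OO$ is now a round trip, with profit $-\oint P\cdot dg=\oint g\cdot dP$. This vanishes, so $g=\nabla u$, and (a) holds.

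\medskip\noindent\textbf{The liquidation value.} Assume (a). Then $\nabla^2u$ is positive definite, and $\nabla u$ is a diffeomorphism of $\OO$ onto an open set. At the rates $P$, the position $q$ can be closed if and only if
\[
\nabla u(P)-q=\nabla u(\widetilde P)\qquad\text{for some }\widetilde P\in\OO\,.
\]
These pairs $(P,q)$ form an open set $\mathcal U$, and $(P,\widetilde P)$ ranges over all of $\OO\times\OO$. The proceeds from closing are
\[
\psi(P,q)=u^*\big(\nabla u(P)\big)-u^*\big(\nabla u(P)-q\big)\,,
\]
where $u^*$ is the Legendre transform, so that $\nabla u^*=(\nabla u)^{-1}$. Thus
\begin{equation}\label{eq:psi1}
\nabla_q\psi=\widetilde P\,,\qquad\nabla_P\psi=\nabla^2u(P)\,(P-\widetilde P)\,.
\end{equation}
The derivative of $\widetilde P$ with respect to $P$ is $\Lambda(\widetilde P)\,\nabla^2u(P)$. Write $\partial_w$ for the derivative in the direction $w$, and take $w=\widetilde P-P$. By the symmetry of third derivatives,
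\[
\nabla_P^2\psi=-\partial_w\nabla^2u(P)+\nabla^2u(P)-\nabla^2u(P)\,\Lambda(\widetilde P)\,\nabla^2u(P)\,.
\]
Since $\partial_w\Lambda=-\Lambda\,(\partial_w\nabla^2u)\,\Lambda$, we obtain
\[
\Lambda(P)\,\nabla^2_P\psi\,\Lambda(P)=\Lambda(P)+\partial_{w}\Lambda(P)-\Lambda(P+w)\,.
\]
The right-hand side is the tangent approximation of $\Lambda$ minus its value. Hence (b) holds if and only if $\nabla_P^2\psi$ is negative semidefinite on $\mathcal U$.

\medskip\noindent\textbf{Sufficiency.} A solvent strategy stays in $\mathcal U$. By \eqref{eq:perm} and \eqref{eq:psi1}, the terms in $dq$ cancel in the It\^o differential of $Q^1_t+\psi(P_t,q_t)$. Under (b), this process is a local supermartingale. Solvency bounds it from below, so it is a supermartingale. For a round trip it starts at $0$ and ends at $Q^1_T$, and so $\EE[Q^1_T]\le0$.

\medskip\noindent\textbf{Necessity of (b).} Suppose that $f\cdot\nabla_P^2\psi(P,q)f>0$ for some $f$ and some $(P,q)\in\mathcal U$. Starting from the rates $\widetilde P$, the broker buys $q$, pays $\psi(P,q)$, and brings the rates to $P$. While she does not trade, the rates are linear in $F$. An announcement as in Appendix \ref{app:nec} moves them to $P\pm\varepsilon f$ with equal probabilities, and she then closes her position. For small $\varepsilon$ this round trip is solvent, because $\mathcal U$ is open. Its expected profit is
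\[
\tfrac12\,\psi(P+\varepsilon f,q)+\tfrac12\,\psi(P-\varepsilon f,q)-\psi(P,q)\,,
\]
which is positive for small $\varepsilon$. \qed

\end{document}
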